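\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf A Sharp Threshold for Predictions in Online Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits of information about the future are needed to divide indivisible goods fairly among $n$ additive agents when the goods arrive online. With no information, Neoh and Teh showed that no positive approximation to proportionality up to one good (PROP1) can be guaranteed. We give a deterministic algorithm one correct prediction from a set of size $K$. Equivalently, the algorithm maintains $K$ candidate allocations and keeps the best one at the end.

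First, we determine the exact threshold. With $K\le\binom n2$, no positive approximation to PROP$k$ is possible for any fixed $k$. With $K=\binom n2+1$, we guarantee $1/64$-PROP1 for every $n$ and any number of goods. Thus fewer than $2\log_2n$ bits in total give a constant factor. If at most $\kappa\ge2$ agents value any good positively, the threshold is exactly $(\kappa-1)n-\binom\kappa2+1$.

Second, against a non-adaptive adversary, random bits can replace the prediction. A uniform seed with $\lceil\binom n2/\delta\rceil$ possible values gives $\Omega(n/(n+\log(1/\delta)))$-PROP1 with probability at least $1-\delta$, and no smaller uniform seed gives any positive factor with that probability. With unlimited randomness, we obtain $(1-o(1))$-PROP1 with probability $1-o(1)$ as $n\to\infty$.

Third, $O(n\log n)$ predicted bits give exact PROP1, and $O(n\log(n/\eps))$ predicted bits give $(1-\eps)$-EF1.
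\end{abstract}

\section{Introduction}

A food bank has to route each donation before it learns what will be donated next. The \emph{online fair division} model describes such situations \cite{AAGW15}. Indivisible goods appear in sequence, the agents' values for a good are revealed when it appears, and the good must be assigned at once and for good. Fairness is judged when the sequence ends.

Even weak fairness is out of reach in this model. \emph{Proportionality up to one good} (PROP1) asks that each of the $n$ agents be within one good of a $1/n$ share of her total value. Neoh and Teh~\cite{NT26} proved that an adaptive adversary defeats every positive approximation to PROP1, and to PROP$k$ for every fixed $k$. Du and Sun~\cite{DS26} independently proved the PROP1 statement for deterministic algorithms.

Predictions change this. Knowing every agent's total value gives exact PROP1 \cite{NPT26}. Knowing every agent's maximum item value (MIV) gives $19/30$-PROP1 \cite{NT26}, improving the factor $1/n$ of Choo et al.~\cite{CFK26}. These predictions are considered lightweight, but each consists of $n$ real numbers. They also seem hard to shorten, because the adversary of Neoh and Teh works by repeatedly raising the scale of an agent's values, and no bounded number of bits can describe that scale.

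This suggests three questions, which to our knowledge have not been studied:
\begin{enumerate}
\item Does a prediction whose length depends only on $n$ allow a positive approximation to PROP1? If so, what is the shortest such prediction, and what factor does it give?
\item If random bits replace the prediction, how many are needed?
\item Do finitely many predicted bits allow exact PROP1, or an approximation to envy-freeness up to one good (EF1)?
\end{enumerate}

\subsection{Our Contributions}

An algorithm that receives one of $K$ possible predictions can be run on all of them in parallel. We therefore study algorithms that maintain $K$ \emph{candidate} allocations, at least one of which must be fair at the end. The prediction is the index of a fair candidate. It is assumed to be correct, and its meaning depends on the algorithm.

\paragraph{1. An exact threshold, with a constant factor at the threshold (Sections~\ref{sec:lower} and~\ref{sec:upper}).}
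With $\binom n2$ candidates, no deterministic algorithm guarantees any positive approximation to PROP$k$, even if the number of goods is known. With one more candidate, a deterministic algorithm guarantees $1/64$-PROP1 after every arrival. The best factor thus jumps from zero to a constant independent of $n$.

The same phenomenon occurs when each good is positively valued by at most $\kappa\in[2,n]$ agents. The largest insufficient number of candidates is then
\begin{equation}\label{eq:D}
D(n,\kappa):=\sum_{i=1}^n(\min\{i,\kappa\}-1)=(\kappa-1)n-\binom\kappa2 .
\end{equation}
For $\kappa=2$, which is the setting of the impossibility in \cite{NT26}, $n-1$ candidates guarantee nothing and $n$ candidates guarantee exact PROP1.

The lower bound comes from the \emph{chores} adversary of \cite{NT26}: being left out of several candidates at once behaves like receiving a chore. For the upper bound, the agents take turns picking the candidate in which they are poorest. This alone reaches the threshold, but gives a factor of only about $2/n$. The main work is to use the unpicked candidates so that each agent is poor in only $O(n)$ of them. Her picks then repair all but a few of those.

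\paragraph{2. Random bits against a non-adaptive adversary (Section~\ref{sec:random}).}
Our algorithm has at most $\binom n2$ unfair candidates even when $K$ is large. Following a random candidate therefore gives $n/(63n+16\ln(n/\delta))$-PROP1 with probability at least $1-\delta$, using $\lceil\binom n2/\delta\rceil$ equally likely seeds. This number of seeds is exactly optimal, and the factor is constant for all $\delta\ge e^{-n}$.

When randomness is unlimited, a variant of the picking idea gives $(1-o(1))$-PROP1 with probability $1-o(1)$ as $n\to\infty$. The best previous factor in this regime was $(3-\sqrt5)/2-o(1)\approx0.38$ \cite{CL26}.

\paragraph{3. Stronger fairness from longer predictions (Section~\ref{sec:stronger}).}
Two short arguments show that $n^{2n}$ candidates guarantee exact PROP1 and that $(n/\eps)^{O(n)}$ candidates guarantee $(1-\eps)$-EF1. By contrast, exact MIV predictions give neither exact PROP1 \cite{DS26} nor a positive approximation to EF1 \cite{CFK26}. Total values also give no positive approximation to EF1 when $n\ge3$ \cite{NPT26}.

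\subsection{Related Work}

\paragraph{Online fair division.}
Without predictions, Du and Sun~\cite{DS26} guarantee $\Omega(1/\log(nm))$-PROP1 for $m$ goods. None of our bounds depends on $m$. Against a non-adaptive adversary, uniform random allocation gives $\Theta(1/\log(n/\delta))$-PROP1 with probability $1-\delta$ \cite{CFK26}. Cohen et al.~\cite{CTW26} improve this to $\Omega(1/\log\log(n/\delta))$. Chen and Long~\cite{CL26} obtain the constant mentioned above together with ex-ante envy-freeness, and their bound remains constant while $\log(n/\delta)=O((\log n)^{3/2})$. Both algorithms keep drawing random bits as goods arrive. The bound of Cohen et al.\ remains better than ours when $\log(1/\delta)$ is much larger than $n\log n$, and we make no ex-ante claims.

\paragraph{Advice and parallel solutions.}
Measuring future information in bits is the subject of advice complexity \cite{BFK17}, and the formulation with parallel solutions has been used in scheduling \cite{AH17}. Aleksandrov and Walsh~\cite{AW17} studied advice in online fair division for welfare objectives. They show, for example, that optimal egalitarian welfare needs about $\log_2n!$ bits.

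\paragraph{Techniques.}
Keeping separate records for each agent and value scale is an idea of \cite{CTW26,CL26}. Lemma~\ref{lem:carpool} is a truncated version of the classical analysis of the greedy carpool rule \cite{FW83,CNP11}. Lemma~\ref{lem:round} uses Beck--Fiala rounding \cite{BF81}, which has been applied to fair division among groups in \cite{GY25}. Capped exponential weights come from online learning \cite{WK08}. Theorem~\ref{thm:exact} adapts the lone divider procedure \cite{Kuh67,AS22}.

\section{Preliminaries}

Write $[z]:=\{1,\dots,z\}$. The agents are $N=[n]$ with $n\ge2$, and the goods $G=\{g_1,\dots,g_m\}$ arrive in this order. Each valuation $v_i$ is nonnegative and additive. Let $N(g):=\{i:v_i(g)>0\}$. Throughout, $\kappa\in[2,n]$ is an integer upper bound on every $|N(g)|$, so unrestricted instances correspond to $\kappa=n$. For $G^t:=\{g_1,\dots,g_t\}$, let
\[
V_i^t:=v_i(G^t),\qquad M_i^t:=\max_{g\in G^t}v_i(g),\qquad M_i^0:=0.
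\]

\begin{definition}
An allocation $A=(A_1,\dots,A_n)$ is a partition of $G$. It is \emph{$\alpha$-PROP$k$} if each agent $i$ has a set $S$ of at most $k$ goods with $v_i(A_i\cup S)\ge\alpha v_i(G)/n$. It is \emph{$\alpha$-EF1} if, for all $i,j$, some set $S$ of at most one good satisfies $v_i(A_i)\ge\alpha v_i(A_j\setminus S)$. We drop $\alpha$ when it equals one.
\end{definition}

\paragraph{Candidates and predictions.}
A \emph{$K$-candidate algorithm} is deterministic and maintains allocations $A(1),\dots,A(K)$. On seeing the values of $g_t$, it irrevocably assigns $g_t$ to one agent in each candidate. It knows $n$, but not $m$ or any future values. It \emph{guarantees} a property if, on every instance, some final candidate has the property.

Such an algorithm exists exactly when some deterministic online algorithm achieves the property from a suitable prediction $r\in[K]$ supplied in advance. In one direction, simulate all candidates and follow the $r$th. In the other, run the algorithm on every prediction.

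Let $A_i^t(r)$ be agent $i$'s bundle in candidate $r$ after $t$ goods, and define
\[
P_i^t(r):=\max_{g\in G^t}v_i(A_i^t(r)\cup\{g\}).
\]
Agent $i$ satisfies $\alpha$-PROP1 in candidate $r$ at time $t$ exactly when $P_i^t(r)\ge\alpha V_i^t/n$. Note that $P_i^t(r)\ge M_i^t$.

\paragraph{Adversaries.}
An adaptive adversary chooses each good after seeing the earlier decisions. Against a deterministic algorithm, it produces one fixed instance. For randomized algorithms we consider a non-adaptive adversary, which fixes the instance beforehand.

\section{Inapproximability of PROP$k$ with Few Candidates}\label{sec:lower}

We show that the adversary can spoil any prescribed set of $D(n,\kappa)$ candidates at the same time.

\begin{theorem}\label{thm:lower}
Fix $2\le\kappa\le n$, $k\ge1$, and $\alpha\in(0,1]$. For every $K$-candidate algorithm and every $R\subseteq[K]$ with $|R|\le D(n,\kappa)$, there is an instance on which no candidate in $R$ is $\alpha$-PROP$k$. This holds even when
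\begin{enumerate}[(i)]
\item at most $\kappa$ agents value any good positively;
\item the algorithm is told $m$ in advance; and
\item all values are in $[0,1]$.
\end{enumerate}
\end{theorem}

We use the following result on chores. It strengthens the recursive constructions of \cite{SS25,STWZ25}.

\begin{lemma}[{Neoh and Teh~\cite[Lemma B.2]{NT26}}]\label{lem:chores}
Fix $k\ge1$, $\eps\in(0,1)$, and a nonempty finite set $Q$ of agents. There are an integer $T$ and a strategy for presenting chores with positive additive costs $c_i$, where each cost vector depends only on the earlier recipients and the first chore costs one to everyone, with the following property. For every sequence of recipients in $Q$, there are a prefix $G'$ of at most $T$ chores and an agent $i\in Q$ whose bundle $X_i\subseteq G'$ satisfies
\[
c_i(X_i\setminus S)>(1-\eps)c_i(G')\quad\text{for every set $S$ with }|S|\le k.
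\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\eps:=\alpha/(2n)$. By \eqref{eq:D}, we can partition $R$ into sets $R_n,\dots,R_2$ with $|R_j|\le\min\{j,\kappa\}-1$. The adversary runs stages $j=n,\dots,2$ and \emph{retires} one agent at the end of each. A retired agent values all later goods at zero.

Stage $j$ starts with $j$ unretired agents. Let $Q$ consist of the first $\min\{j,\kappa\}$ of them. For $i\in Q$, let $b_i$ be her total value for the goods of earlier stages, and set $w_i:=\max\{1,b_i/\eps\}$. Run the strategy of Lemma~\ref{lem:chores} on $Q$. For each chore $g$, present a good worth $w_ic_i(g)$ to each $i\in Q$ and zero to everyone else. Since $|R_j|<|Q|$, some agent in $Q$ receives this good in none of the candidates in $R_j$. Report the first such agent to the strategy as the recipient of the chore.

End the stage at the prefix $G'$ given by the lemma, and retire the corresponding agent $i$. Fix $r\in R_j$ and a set $S$ of at most $k$ goods. The final bundle $A_i(r)$ is disjoint from $X_i$, so
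\[
v_i\big((A_i(r)\cup S)\cap G'\big)\le v_i(G')-v_i(X_i\setminus S)<\eps v_i(G').
\]
The goods of earlier stages are worth $b_i\le\eps w_i\le\eps v_i(G')$ to her, and the later goods are worth zero. Hence
\[
v_i(A_i(r)\cup S)<2\eps v_i(G')\le\alpha v_i(G)/n.
\]
Every candidate in $R$ therefore violates $\alpha$-PROP$k$, and (i) holds by construction.

The values presented depend only on the sequence of reported agents, and the length of this sequence is bounded in terms of $n$, $\kappa$, $k$, and $\alpha$. Announce this bound as $m$ and pad with worthless goods. Only finitely many values occur over all possible sequences, so one common rescaling puts them in $[0,1]$. The argument covers every sequence of reports, so it applies however the algorithm reacts to these changes.
\end{proof}

\section{Constant PROP1 Approximation at the Threshold}\label{sec:upper}

The next theorem matches Theorem~\ref{thm:lower}, with a factor that is constant until $K$ is exponential in $n$. Define
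\[
L:=\max\left\{0,\ln\frac{K}{15n}\right\},\qquad
\alpha(n,K):=\min\left\{1,\ \max\left\{\frac nK,\ \frac{n}{63n+16L}\right\}\right\}.
\]

\begin{theorem}\label{thm:upper}
For every $n\ge2$ and $K\ge1$, there is a $K$-candidate algorithm with the following property. After every good, each agent $i$ satisfies $\alpha(n,K)$-PROP1 in all but at most $\min\{i,\kappa\}-1$ candidates. Consequently, at most $D(n,\kappa)$ candidates are not $\alpha(n,K)$-PROP1. The algorithm does not need to know $\kappa$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
On instances in which at most $\kappa\in[2,n]$ agents value any good positively, a $K$-candidate algorithm can guarantee a positive approximation to PROP1 if and only if $K\ge D(n,\kappa)+1$. At this threshold, it can guarantee $1/64$-PROP1. For unrestricted instances, the threshold is $\binom n2+1$.
\end{corollary}

\begin{proof}
If $K\le15ne^{n/16}$, then $16L\le n$ and so $\alpha(n,K)\ge1/64$. This condition holds at the threshold, because
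\[
D(n,\kappa)+1\le\tbinom n2+1\le15n^2/16\le15ne^{n/16}.
\]
Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

The term $n/K$ gives better factors in small cases. At the threshold, it gives exact PROP1 when $\kappa=2$, and $3/4$-PROP1 when $n=\kappa=3$.

The proof of Theorem~\ref{thm:upper} has three parts. We first describe the picks and show that it suffices to keep each agent poor in fewer than $15n$ candidates. We then replace goods by credits that are smaller by a factor of order $n$. Finally, we spread these credits over the candidates.

\subsection{Letting Agents Pick Candidates}

\paragraph{Allocation rule: picked candidates.}
When $g_t$ arrives, the agents in $N(g_t)$ act in increasing order of index. As long as an unpicked candidate remains, the acting agent picks an unpicked candidate in which her bundle has the least value to her. She receives $g_t$ in that candidate.

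If $K<15n$ or $N(g_t)=\varnothing$, the good is assigned arbitrarily in the unpicked candidates. Otherwise we use the rule from the next proposition, which is proved in Sections~\ref{sec:credits} and~\ref{sec:spread}.

\begin{proposition}\label{prop:spread}
Let $K\ge15n$. The goods can be assigned online in the unpicked candidates so that, for every time $t$, agent $i$, and set $S$ of $15n$ candidates, some $r\in S$ satisfies
\[
V_i^t\le16n\,v_i(A_i^t(r))+(32n+16L)M_i^t.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a time $T$, an agent $i$, and a set $F$ of $\min\{i,\kappa\}$ candidates. (If there is no such set, the claim for $i$ is trivial.) Let $P:=\max_{r\in F}P_i^T(r)$. It suffices to show that $P\ge\alpha(n,K)V_i^T/n$.

Consider $t\le T$ with $v_i(g_t)>0$. Fewer than $|F|$ agents pick before $i$, so some $r'\in F$ is still available to her. The candidate $r$ that she picks therefore satisfies
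\begin{equation}\label{eq:pick}
v_i(A_i^t(r))\le v_i(A_i^{t-1}(r')\cup\{g_t\})\le P_i^T(r')\le P.
\end{equation}
In particular, the goods that she picks into any one candidate up to time $T$ are together worth at most $P$. She picks every good that she values positively into some candidate, so $V_i^T\le KP$. This gives the factor $n/K$, and it completes the proof when $K<15n$.

Now let $K\ge15n$. Call $r$ \emph{poor} at time $t$ if $v_i(A_i^t(r))\le P$. All candidates are poor at time zero, and the set of poor candidates can only shrink. Let $\tau\le T$ be the last time at which at least $15n$ candidates are poor. Since $M_i^T\le P$, Proposition~\ref{prop:spread} gives
\[
V_i^\tau\le(48n+16L)P.
\]
Suppose $\tau<T$. The good $g_{\tau+1}$ is worth at most $P$. By \eqref{eq:pick}, every later good of positive value is picked into a candidate that was poor at time $\tau+1$. There are at most $15n-1$ such candidates, and each absorbs value at most $P$. Whether or not $\tau<T$, we obtain $V_i^T\le(63n+16L)P$.
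\end{proof}

\subsection{From Goods to Small Credits}\label{sec:credits}

Exponential weights applied directly to the goods would lose about $M_i^t\ln K$ in each agent's value, which leads to a factor of order $1/\log n$. We avoid this by sending each good to a group of agents, whose members take turns. Each member is credited with a small part of her value for the good, whether or not she receives it.

\paragraph{Levels.}
The \emph{level} of an agent $i\in N(g_t)$ is the integer $\ell\ge0$ with
\[
4^{-\ell-1}M_i^t<v_i(g_t)\le4^{-\ell}M_i^t.
\]
Let $Q_\ell$ be the set of agents at level $\ell$ for the current good. For each nonempty $Q_\ell$, define
\begin{equation}\label{eq:W}
W_\ell:=|Q_\ell|+n2^{-\ell-1},\qquad\text{so that}\qquad\sum_\ell W_\ell\le2n.
\end{equation}
The added term keeps the credits small even when a group has few members.

\paragraph{Allocation rule: sending a good to a level.}
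Each candidate $r$ stores a \emph{deficit} $x_{i,\ell}(r)$ for each agent and level, and a \emph{credit} $y_i(r)$ for each agent. All start at zero. To \emph{send} $g_t$ to a nonempty level $\ell$ in candidate $r$, assign it to an agent $j\in Q_\ell$ with the largest $x_{j,\ell}(r)$. Then, for every $i\in Q_\ell$, update
\[
x_{i,\ell}(r)\leftarrow\max\{0,\ x_{i,\ell}(r)+1/W_\ell-\mathbf 1[i=j]\},\qquad
y_i(r)\leftarrow y_i(r)+v_i(g_t)/W_\ell.
\]
Picks change neither deficits nor credits. We write $y_i^t(r)$ for the credit after $t$ goods.

\begin{lemma}\label{lem:carpool}
Fix $\sigma>0$, and let $x_1,\dots,x_n$ start at zero. In each round, a nonempty $Q\subseteq N$ and a number $0<s\le\min\{\sigma,1/|Q|\}$ are given. An agent $j\in Q$ maximizing $x_j$ is chosen, and each $x_i$ with $i\in Q$ is replaced by $\max\{0,x_i+s-\mathbf 1[i=j]\}$. Then $x_i\le2n\sigma$ for all $i$ at all times.
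\end{lemma}

\begin{proof}
Let $\phi(h):=\sigma h(2n-h)$, which is nondecreasing on $[0,n]$. Write $x(S):=\sum_{i\in S}x_i$. We prove by induction that $x(S)\le\phi(|S|)$ for every $S\subseteq N$. Singletons then give the lemma. Let $x'$ be the vector after a round, and let $h:=|S|$.

Suppose $j\notin S$, and let $a:=|S\cap Q|$. The choice of $j$ gives $x(S\cap Q)\le ax_j$. Hence
\[
(a+1)x(S)\le a\,x(S\cup\{j\})+x(S\setminus Q)\le a\phi(h+1)+\phi(h-a)=(a+1)(\phi(h)-a\sigma).
\]
It follows that $x'(S)=x(S)+as\le\phi(h)$.

Suppose $j\in S$. If $x'_j>0$, then $x'(S)\le x(S)+s|Q|-1\le\phi(h)$. If $x'_j=0$, the first case gives $x'(S)=x'(S\setminus\{j\})\le\phi(h-1)\le\phi(h)$.
\end{proof}

\begin{lemma}\label{lem:credit}
However the levels are chosen, $g_t$ increases $y_i(r)$ by at most $2M_i^t/n$, and
\[
y_i^t(r)\le4v_i(A_i^t(r))+8M_i^t.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:W}, we have $1/W_\ell\le2^{\ell+1}/n$. The increase is therefore at most $4^{-\ell}M_i^t\cdot2^{\ell+1}/n\le2M_i^t/n$. Also, Lemma~\ref{lem:carpool} with $\sigma=2^{\ell+1}/n$ shows that every deficit at level $\ell$ is at most $2^{\ell+2}$.

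Fix $i$, $r$, and $\ell$. Number by $h=1,\dots,p$ the goods up to time $t$ that were sent to level $\ell$ in $r$ while $i\in Q_\ell$. For the $h$th such good, let $s_h$ be the value of $1/W_\ell$, let $\chi_h$ indicate whether $i$ received it, and let $x_h$ be her deficit afterward, with $x_0=0$. Let $u_h$ be $4^{-\ell}$ times her running maximum at that time. The update gives $s_h-\chi_h\le x_h-x_{h-1}$. Since $u_h$ is nondecreasing and $x_h\ge0$, summation by parts gives
\[
\sum_{h=1}^pu_h(s_h-\chi_h)\le u_px_p-\sum_{h=1}^{p-1}(u_{h+1}-u_h)x_h\le4^{-\ell}M_i^t\,2^{\ell+2}=4\cdot2^{-\ell}M_i^t.
\]
Her value for the $h$th good lies in $(u_h/4,u_h]$. Her credit from level $\ell$ is thus at most $\sum_hu_hs_h$, while $\sum_hu_h\chi_h$ is at most four times the value she received at that level. Summing over $\ell\ge0$ proves the claim.
\end{proof}

\subsection{Dividing the Unpicked Candidates among the Levels}\label{sec:spread}

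It remains to choose a level in each unpicked candidate. Each agent will weight the candidates according to her need, and each level will receive a fair part of every member's weight. The rounding loss of a level must be proportional to its own size, rather than to $n$.

\begin{lemma}\label{lem:round}
Let $R$ be a finite set, let $(Q_\ell)$ be a finite family of disjoint nonempty groups of agents, and let $p_\ell\ge0$ sum to one. Suppose each agent $i$ has weights $w_i:R\to[0,\omega]$, extended additively to sets. Then $R$ can be partitioned into sets $R_\ell$ such that
\[
w_i(R_\ell)\ge p_\ell\,w_i(R)-2|Q_\ell|\omega\quad\text{for every $\ell$ and every }i\in Q_\ell.
\]
\end{lemma}

\begin{proof}
Start with $z_{r\ell}:=p_\ell$ for all $r\in R$ and all $\ell$. A variable is \emph{fractional} if it lies in $(0,1)$, and only fractional variables will be changed. Call $\ell$ \emph{active} if more than $2|Q_\ell|$ of the variables $z_{r\ell}$ are fractional. We preserve the equations
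\[
\sum_\ell z_{r\ell}=1\quad(r\in R),\qquad
\sum_{r\in R}w_i(r)z_{r\ell}=p_\ell\,w_i(R)\quad(\ell\text{ active},\ i\in Q_\ell).
\]
Suppose $f>0$ variables are fractional. An equation of the first kind that contains a fractional variable contains at least two, so at most $f/2$ of these equations are relevant. By the definition of active, there are fewer than $f/2$ equations of the second kind. Some nonzero change of the fractional variables therefore preserves all the equations. Move in this direction until a variable reaches zero or one, and repeat.

When no fractional variable remains, set $R_\ell:=\{r:z_{r\ell}=1\}$. At the first moment when $\ell$ is inactive, its equations still hold. Afterward, at most $2|Q_\ell|$ of its variables change, each by less than one.
\end{proof}

Let $\mathcal W$ be the set of probability vectors on $[K]$ whose entries are at most $1/(15n)$. The cap ensures that the picked candidates carry little weight. For $y\in\mathbb R^K$ and $\eta\ge0$, define
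\[
H(w):=\sum_rw(r)\ln(Kw(r))\ge0,\qquad
\Phi(y,\eta):=\min_{w\in\mathcal W}\big(\langle w,y\rangle+\eta H(w)\big).
\]
Set $\eta_i^t:=4M_i^t/n$.

\paragraph{Allocation rule: unpicked candidates.}
For each $i\in N(g_t)$, let $w_i\in\mathcal W$ attain $\Phi(y_i^{t-1},\eta_i^t)$. Apply Lemma~\ref{lem:round} to the set $R$ of unpicked candidates and the nonempty levels, with $p_\ell:=W_\ell/\sum_{\ell'}W_{\ell'}$ and $\omega:=1/(15n)$. In every candidate of $R_\ell$, send $g_t$ to level $\ell$.

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
Fix an agent $i$. We show by induction on $t$ that
\begin{equation}\label{eq:invariant}
\Phi(y_i^t,\eta_i^t)\ge\frac{V_i^t}{4n}.
\end{equation}
Both sides are zero initially, and neither changes when $v_i(g_t)=0$.

Suppose $i\in Q_\ell$ at time $t$. At most $n$ candidates are picked, so $w_i(R)\ge14/15$. By \eqref{eq:W} and Lemma~\ref{lem:round},
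\[
w_i(R_\ell)\ge\frac{W_\ell}{2n}\cdot\frac{14}{15}-\frac{2W_\ell}{15n}=\frac{W_\ell}{3n}.
\]
The vector $a:=y_i^t-y_i^{t-1}$ equals $v_i(g_t)/W_\ell$ on $R_\ell$ and zero elsewhere. Hence
\begin{equation}\label{eq:gain}
\langle w_i,a\rangle\ge\frac{v_i(g_t)}{3n}.
\end{equation}

Write $\eta:=\eta_i^t>0$ and $y:=y_i^{t-1}$. The minimizer $w_i$ has positive entries, because the uniform vector lies in $\mathcal W$ and $x\ln x$ has slope $-\infty$ at zero. Let $\KL$ denote relative entropy. First-order optimality of $w_i$ gives, for every $w\in\mathcal W$,
\[
\langle w,y\rangle+\eta H(w)\ge\Phi(y,\eta)+\eta\,\KL(w\|w_i).
\]
By Jensen's inequality and $-\ln x\ge1-x$,
\[
\langle w,a\rangle+\eta\,\KL(w\|w_i)
\ge-\eta\ln\sum_rw_i(r)e^{-a(r)/\eta}
\ge\eta\sum_rw_i(r)\big(1-e^{-a(r)/\eta}\big)
\ge\frac34\langle w_i,a\rangle.
\]
The last step uses $1-e^{-x}\ge3x/4$ on $[0,1/2]$, together with the bound $a(r)\le\eta/2$ from Lemma~\ref{lem:credit}. Combining the last two displays with \eqref{eq:gain} gives
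\[
\Phi(y_i^t,\eta_i^t)\ge\Phi(y_i^{t-1},\eta_i^t)+\frac{v_i(g_t)}{4n}.
\]
Since $H\ge0$ and $\eta_i^t\ge\eta_i^{t-1}$, we have $\Phi(y_i^{t-1},\eta_i^t)\ge\Phi(y_i^{t-1},\eta_i^{t-1})$. This proves \eqref{eq:invariant}.

Finally, the uniform distribution on a set $S$ of $15n$ candidates belongs to $\mathcal W$ and has $H=L$. By \eqref{eq:invariant} and Lemma~\ref{lem:credit}, some $r\in S$ satisfies
\[
\frac{V_i^t}{4n}\le y_i^t(r)+\frac{4LM_i^t}{n}\le4v_i(A_i^t(r))+8M_i^t+\frac{4LM_i^t}{n}.
\]
Multiplying by $4n$ completes the proof.
\end{proof}

The minimizers have the form $w_i(r)=\min\{1/(15n),\,c\,e^{-y(r)/\eta}\}$ for a normalizing constant $c$. The whole rule thus uses a number of real operations per good that is polynomial in $n$ and $K$.

\section{Guarantees for Randomized Algorithms}\label{sec:random}

We now remove the prediction and assume a non-adaptive adversary.

\subsection{The Exact Number of Random Seeds}

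Say that an algorithm has \emph{$K$ seeds} if its only randomness is one uniform draw from $[K]$. An algorithm using $b$ random bits in total has $2^b$ seeds.

\begin{corollary}\label{cor:seeds}
Consider unrestricted instances with $n\ge2$ agents.
\begin{enumerate}[(i)]
\item Let $K\le15ne^{n/16}$ and $0<\alpha\le1/64$. Among algorithms with $K$ seeds, the smallest worst-case probability of violating $\alpha$-PROP1 is exactly $\min\{1,\binom n2/K\}$.
\item For every $\delta\in(0,1)$, an algorithm with $\lceil\binom n2/\delta\rceil$ seeds returns an $n/(63n+16\ln(n/\delta))$-PROP1 allocation with probability at least $1-\delta$. With fewer seeds, no positive factor can be guaranteed with this probability.
\end{enumerate}
\end{corollary}

\begin{proof}
An algorithm with $K$ seeds is a $K$-candidate algorithm that follows a uniformly random candidate. For every $\alpha>0$, Theorem~\ref{thm:lower} gives a fixed instance on which at least $\min\{K,\binom n2\}$ seeds fail. Under Theorem~\ref{thm:upper}, at most $\binom n2$ seeds fail at factor $\alpha(n,K)$. In (i), we have $\alpha(n,K)\ge1/64$. In (ii), we have $K\le n^2/\delta$ and hence $L\le\ln(n/\delta)$.
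\end{proof}

\subsection{Approaching Exact PROP1 with Unlimited Randomness}

With fresh randomness for every good, each agent can keep her own private candidates, which we call piles. Only one pile is real. She asks for a good exactly when her real pile is her poorest.

\begin{theorem}\label{thm:near}
For every $n\ge2$ and $\eps\in(0,1/3)$, there is a randomized online algorithm without predictions that, on every fixed instance, returns a $(1-3\eps)$-PROP1 allocation with probability at least
\[
1-\frac{2n^2}{\eps}\,e^{-\eps^2\sqrt n/8}.
\]
In particular, $\eps=n^{-1/5}$ gives $(1-o(1))$-PROP1 with probability $1-n^{-\omega(1)}$ as $n\to\infty$.
\end{theorem}

\paragraph{Allocation rule.}
Set $q:=\lfloor\sqrt n\rfloor$ and $p:=\lfloor(1+\eps)n/q\rfloor$. Each agent $i$ has $q$ initially empty piles and an independent uniform index $\sigma_i\in[q]$. Her \emph{current} pile is the one she values least, with ties broken by index. Let $F_t$ be the set of agents whose current pile is $\sigma_i$ when $g_t$ arrives. Time $t$ is \emph{overloaded} if $|F_t|>p$.

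If $t$ is not overloaded, give the agents in $F_t$ distinct tickets from $[p]$, and draw one element of $[p]$ uniformly. A ticket holder has $X_i^t=1$ if her ticket is drawn, in which case she receives $g_t$. Otherwise she has $X_i^t=0$. Every agent without a ticket, which means every agent at an overloaded time, draws $X_i^t\sim\mathrm{Bernoulli}(1/p)$ independently. If no ticket holder receives $g_t$, assign it arbitrarily. Finally, each agent with $X_i^t=1$ records a copy of $g_t$ in her current pile.

Given the entire past, including all the indices, each $X_i^t$ is $\mathrm{Bernoulli}(1/p)$. For a fixed agent, the variables $\sigma_i,X_i^1,X_i^2,\dots$ are therefore independent. Her piles depend only on $X_i^1,X_i^2,\dots$, so $\Pr[i\in F_t]=1/q$.

Different agents are dependent. We control this using an inequality of Carlen, Lieb, and Loss~\cite{CLL06}: for a uniformly random permutation $\pi$ of $[p]$ and functions $f_j:[p]\to\mathbb R_{\ge0}$,
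\begin{equation}\label{eq:CLL}
\E\prod_{j=1}^pf_j(\pi(j))\le\prod_{j=1}^p\big(\E f_j(\pi(j))^2\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:overload}
Each time $t$ is overloaded with probability at most $e^{-\eps^2\sqrt n/6}$.
\end{lemma}

\begin{proof}
For $0\le s<t$, let
\[
Z_i^s:=\E\big[(1+\eps)^{\mathbf 1[i\in F_t]}\mid\sigma_i,X_i^1,\dots,X_i^s\big].
\]
Fix $s\ge1$ and condition on the entire history before time $s$. Then $Z_i^s$ is a function of $X_i^s$ with mean $Z_i^{s-1}$. The draw can be represented by letting ticket $j$ win when $\pi(j)=1$. Apply \eqref{eq:CLL} to the ticket holders, with $f_j\equiv1$ for unused tickets, and apply Jensen's inequality to the remaining agents. This shows that $\prod_i(Z_i^s)^{1/2}$ is a supermartingale in $s$.

The variables $Z_i^0$ are independent and have mean $1+\eps/q$. With $\mu:=n/q\ge\sqrt n$, we get
\[
\E(1+\eps)^{|F_t|/2}=\E\prod_i(Z_i^{t-1})^{1/2}\le(1+\eps/q)^{n/2}\le e^{\eps\mu/2}.
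\]
Overload implies $|F_t|>(1+\eps)\mu$. The claim follows from Markov's inequality and $(1+\eps)\ln(1+\eps)-\eps\ge\eps^2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Fix an agent $i$, and let $V:=v_i(G)$. If some good is worth at least $V/n$ to her, she satisfies PROP1 in every allocation. Assume otherwise.

The total value of her piles is $Y:=\sum_tv_i(g_t)X_i^t$. This is a sum of independent terms in $[0,V/n]$ with mean $V/p$. Since $n/p\ge q/2\ge\sqrt n/4$, the Chernoff bound gives
\[
\Pr[Y<(1-\eps)V/p]\le e^{-\eps^2n/(2p)}\le e^{-\eps^2\sqrt n/8}.
\]
Let $O$ be the set of goods that arrive at overloaded times. By Lemma~\ref{lem:overload} and Markov's inequality,
\[
\Pr[v_i(O)>\eps V/n]\le\frac n\eps\,e^{-\eps^2\sqrt n/6}.
\]

Suppose neither event occurs. Let $g$ be the last good added to her most valuable pile. That pile was her poorest when $g$ arrived. Hence pile $\sigma_i$ together with $g$ is worth at least as much as the most valuable pile, and so at least $Y/q$. She actually receives every good of pile $\sigma_i$ that lies outside $O$. Since $pq\le(1+\eps)n$,
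\[
v_i(A_i\cup\{g\})\ge\frac Yq-v_i(O)\ge\left(\frac{1-\eps}{1+\eps}-\eps\right)\frac Vn\ge(1-3\eps)\frac Vn.
\]
A union bound over the agents finishes the proof.
\end{proof}

\section{Stronger Fairness from Longer Predictions}\label{sec:stronger}

We return to deterministic algorithms. Both results below let the prediction distribute piles whose contents are determined online.

\begin{theorem}\label{thm:exact}
For every $n\ge2$, an algorithm with $n^{2n}$ candidates guarantees PROP1.
\end{theorem}

\begin{proof}
The prediction gives each agent a round number and a pile number, both in $[n]$. The participants of round $h$ are the $n_h$ agents whose round number is at least $h$. The first participant is the \emph{divider}, and the round has $n_h$ piles.

Each good enters round one. In round $h$, it is added to the pile that the divider values least. If an agent with round number $h$ names this pile, she receives the good. Otherwise the good passes to round $h+1$. If the prediction does not determine a unique recipient, the good is assigned arbitrarily.

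Fix an instance. We construct a suitable prediction one round at a time, which is possible because the piles of a round depend only on the choices made for earlier rounds. Let $G_h$ be the set of goods reaching round $h$. We maintain $v_i(G_h)/n_h\ge v_i(G)/n$ for every participant $i$.

The divider \emph{accepts} every pile. Indeed, any pile together with the last good of her most valuable pile is worth at least a $1/n_h$ fraction of her value for $G_h$. Every other participant $i$ accepts the piles worth at least $v_i(G_h)/n_h$. An agent who receives a pile she accepts satisfies PROP1.

For a set $\mathcal P$ of piles, let $\Gamma(\mathcal P)$ be the set of participants who accept at least one of them. Take an inclusion-minimal nonempty $\mathcal P$ with $|\Gamma(\mathcal P)|\le|\mathcal P|$. One exists because the set of all piles qualifies. Every pile is accepted by the divider, and every nonempty proper subset $\mathcal P'\subset\mathcal P$ has $|\Gamma(\mathcal P')|>|\mathcal P'|$. Thus $|\Gamma(\mathcal P)|=|\mathcal P|$, and Hall's theorem matches the piles in $\mathcal P$ to agents in $\Gamma(\mathcal P)$ who accept them. Give these agents round number $h$ and their matched piles.

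Each remaining participant $i$ values every removed pile below $v_i(G_h)/n_h$, so the invariant continues to hold. At least one agent leaves in each round, and the last round distributes all its piles.
\end{proof}

For EF1, we use a theorem of Igarashi~\cite{Iga23}: if items are arranged on a path and valuations are monotone, there is an EF1 allocation in which every bundle is a (possibly empty) interval.

\begin{theorem}\label{thm:ef1}
For every $n\ge2$ and $\eps\in(0,1)$, an algorithm with $(n/\eps)^{O(n)}$ candidates guarantees $(1-\eps)$-EF1.
\end{theorem}

\begin{proof}
Let $q:=\lceil n/\eps\rceil$, and keep $B:=n(q-1)+1$ boxes in a fixed order. When a good arrives, each agent vetoes her $q-1$ most valuable boxes, and the good is placed in a box that nobody vetoes. The candidates are the allocations of the boxes into intervals. There are at most $n!\,(B+1)^{n-1}=(n/\eps)^{O(n)}$ of them. By Igarashi's theorem, some final candidate $A$ is EF1 when boxes are treated as items.

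Fix an agent $i$, and let $\tau$ be the final value of her $q$th most valuable box. Every nonempty box, with its last good removed, is worth at most $\tau$ to her, because she did not veto it when that good arrived.

Remove at most one box from each $A_j$ with $j\ne i$ so that the rest of $A_j$ is worth at most $v_i(A_i)$ to her. The boxes left in all $n$ bundles are together worth at most $nv_i(A_i)$, and at least $q-n+1$ of them are worth at least $\tau$. Hence $\tau\le nv_i(A_i)/(q-n+1)$. If we remove from $A_j$ only the last good of the chosen box, if there is one, the rest is worth at most
\[
v_i(A_i)+\tau\le\frac{q+1}{q-n+1}\,v_i(A_i)\le\frac{v_i(A_i)}{1-\eps}.\qedhere
\]
\end{proof}

Cohen et al.~\cite[Theorem 5.1]{CTW26} show that, for every $\alpha\in(0,1]$ and all large $n$, every randomized online algorithm has an instance on which it returns an $\alpha$-EF1 allocation with probability at most $e^{-\Omega(n)}$. Following a random candidate succeeds with probability at least $1/K$, so any positive approximation to EF1 needs $\Omega(n)$ predicted bits. For fixed $\eps$, the number of bits in Theorem~\ref{thm:ef1} is therefore optimal up to a factor $O(\log n)$. It is exponentially larger than the number needed for constant-factor PROP1.

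\section{Conclusion}

The impossibility of approximate PROP1 in online fair division survives exactly $\binom n2$ possible predictions, and one more gives a constant factor. The same count determines how many random seeds are needed against a non-adaptive adversary. Longer predictions, still of length independent of the number of goods, give exact PROP1 and nearly exact EF1.

We leave three questions open. We have not optimized the constant $1/64$; what is the best factor at the threshold? Our bounds for exact PROP1 range from $\binom n2+1$ to $n^{2n}$ candidates; do polynomially many suffice, at least for a factor of $1-o(1)$? Finally, for $n\ge3$, can any number of candidates depending only on $n$ guarantee exact EF1?

\end{document}
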